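# The Price of Convexity: Easy Optimal Transport Maps That No Efficient Convex Model Can Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal Flow Matching (OFM) and many other solvers for quadratic Optimal Transport (OT) search over gradients of convex functions. This class contains the solution, and better convex architectures have been expected to close the gap with unconstrained networks. We show that in general they cannot, even for a standard Gaussian source. Assuming one-way functions exist, we construct targets whose OT map and straight OT flow are computed with vanishing error by polynomial-size ReLU networks. Yet **every** efficiently evaluable convex potential or monotone map generates samples that are asymptotically **no closer to the target than a constant**. For Input Convex Neural Networks we prove such a separation unconditionally. Whatever their depth, weights and activations, they need $\exp(n^{1/6-o(1)})$ neurons to explain one percent of the variance of a random rank-one $n\times n$ matrix.

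## 1 Introduction

Flow Matching (FM) [2] generates data by integrating an ODE, which is cheap when the trajectories are straight. Quadratic OT provides canonical straight trajectories. Iterative straightening [3] can stop at non-optimal couplings [4]. Kornilov, Mokrov, Gasnikov and Korotin [1] showed that a single FM minimization recovers OT if the vector field is built from the gradient of a convex function. Their method, like earlier solvers [6, 7], represents this function by an Input Convex Neural Network (ICNN) [5].

The approach therefore depends on having a rich enough **convex model**. In benchmarks, ICNNs often lose to ordinary networks [1, 8, 9]. The authors of [1] list this as a limitation and expect more expressive convex architectures to appear. The underlying question is the following.

> If a small unconstrained network computes the OT map from a Gaussian, is there a small convex potential whose gradient is about as good?

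A positive answer looks plausible. The map is already the gradient of a convex function, accuracy is required only on average, and the architecture may be chosen freely.

**Contributions.** We show that the answer is negative, with the largest possible gap in accuracy.

- We construct targets whose OT map and OT vector field are computed by small ReLU networks (§3.1).
- If one-way functions exist, every efficient convex potential and every efficient monotone map leaves $100\%-o(1)$ of the variance of such a target unexplained. The OFM loss also stays far from its minimum for every initial plan (§3.2). Nothing is assumed about the architecture or its training.
- For ICNNs, we prove an unconditional stretched-exponential lower bound. It follows from a general inequality for data that have low entropy and are spread over many directions (§3.3).

The main idea is that convexity constrains a model even at inputs that the source essentially never produces. If the gradient of a convex function outputs $y$, the function grows in the direction $y$. It can therefore recognize Gaussian noise that has been shifted along a target sample. We make the samples pseudorandom, so that such recognition is infeasible.

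The difficulty is to keep the OT map easy, because it involves a search over all seeds of the generator. We use the unusually small fluctuations of the largest singular value to make all seeds nearly tie. A vanishing perturbation then selects the winner.

## 2 Background and Related Works

We recall OT (§2.1) and OFM (§2.2), and then define convex models (§2.3) and pseudorandom generators (§2.4).

**Notations.** The source is always $p_0=\mathcal N(0,I_D)$, and $\#$ denotes the push-forward. Matrices are treated as vectors with the Frobenius norm $\|\cdot\|$. We write $\|\cdot\|_{op}$ for the operator norm, $\|\cdot\|_r$ for the entrywise $\ell_r$ norm and $\odot$ for the entrywise product. Logarithms are natural, and $C,c>0$ are absolute constants.

### 2.1 Static and Dynamic Optimal Transport

Let $\mathbb W_2^2(p,p')$ be the minimum of $\mathbb E\|x-x'\|^2$ over couplings of $p$ and $p'$. Suppose that $\Psi^*$ is convex and $p_1=\nabla\Psi^*\#p_0$ has a finite second moment. By Brenier's theorem, $T^*=\nabla\Psi^*$ is the unique OT map from $p_0$ to $p_1$ [10, Theorem 2.12]. A map $T$ is usually assessed by the unexplained variance percentage [8]:

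$$
\mathcal L^2\text{-UVP}(T):=100\,\frac{\|T-T^*\|^2_{L^2(p_0)}}{\operatorname{Var}(p_1)}\%\ \ge\ 100\,\frac{\mathbb W_2^2(T\#p_0,p_1)}{\operatorname{Var}(p_1)}\%. \tag{1}
$$

The constant map that outputs the mean of $p_1$ scores $100\%$ on both sides. We bound the right-hand side from below, so our results apply even when only sample quality matters.

The dynamic OT field $u^*$ moves $x_0$ along the line $x_t=(1-t)x_0+tT^*(x_0)$. As in [1], we put

$$
\operatorname{dist}(u,u^*):=\int_0^1\mathbb E_{x_0\sim p_0}\|u_t(x_t)-(T^*(x_0)-x_0)\|^2dt .
$$

### 2.2 Optimal Flow Matching

Let $\overline\Psi$ be the Fenchel conjugate of $\Psi$. Define the Fenchel–Young gap and the dual loss by

$$
F_\Psi(x,y):=\Psi(x)+\overline\Psi(y)-\langle x,y\rangle\ge0,\qquad \mathcal L_{OT}(\Psi):=\mathbb E_{p_0}\Psi+\mathbb E_{p_1}\overline\Psi .
$$

For convex $\Psi$, let $u^\Psi$ be the field that moves each $z$ to $\nabla\Psi(z)$ along a straight line. The OFM loss $\mathcal L^\pi_{OFM}(\Psi)$ is the FM loss of $u^\Psi$ under a plan $\pi$ between $p_0$ and $p_1$. By [1, Lemma 2],

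$$
\int_0^1\big\|u_t^\Psi((1-t)x_0+tx_1)-(x_1-x_0)\big\|^2dt=2F_\Psi(x_0,x_1). \tag{2}
$$

Consequently, for every plan $\pi$,

$$
\mathcal L^\pi_{OFM}(\Psi)-\mathcal L^\pi_{OFM}(\Psi^*)=\operatorname{dist}(u^\Psi,u^*)=2\big(\mathcal L_{OT}(\Psi)-\mathcal L_{OT}(\Psi^*)\big). \tag{3}
$$

### 2.3 Convex Models

**ICNNs.** An ICNN with $m$ neurons of arity $q$ computes $\Psi=h_m$, where

$$
h_j(x)=\sigma_j(s_j(x)),\qquad s_j(x)=A_jx+b_j+\sum_{i<j}w_{ji}h_i(x)\in\mathbb R^q,\qquad w_{ji}\in[0,\infty)^q .
$$

Each $\sigma_j:\mathbb R^q\to\mathbb R$ is convex, and is non-decreasing in every coordinate that receives an earlier neuron. The depth, the real weights and the activations are otherwise arbitrary.

Arity $1$ covers ReLU, CELU and Softplus networks with linear or quadratic skip connections, including those used in [1]. Arity $2$ also covers maxout and log-sum-exp layers.

**Arbitrary efficient models.** A scalar or vector function $f$ on $\mathbb R^D$ has *cost* at most $N$ if it is evaluated by a Boolean circuit of size $N$ in the following sense. For every $x\in[-D,D]^D$, the circuit reads leading binary digits of the coordinates of $x$ and outputs $f(x)$ in fixed-point notation with error at most $1/D$.

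A sequence of functions is *efficient* if its cost is polynomial in $D$. This includes every model of polynomial description length that can be evaluated in polynomial time, for example one with spectral or optimization layers.

A map $T$ is *monotone* if $\langle T(x)-T(x'),x-x'\rangle\ge0$ for all $x,x'$. This covers architectures that output a convex gradient without computing its potential.

### 2.4 Pseudorandom Generators

Our one-way functions are secure against polynomial-size circuits. If they exist, then by [11], for $k=\lfloor n^{0.01}\rfloor$, there are polynomial-time maps

$$
G:\{\pm1\}^k\to\{\pm1\}^{n\times n}
$$

that are *pseudorandom*. That is, for every polynomial-size circuit family, the acceptance probabilities on $G(z)$ with uniform $z$ and on a uniform sign matrix differ by $o(1)$.

## 3 The Price of Convexity

We construct the targets (§3.1), state the lower bounds (§3.2, §3.3) and compare them with earlier results (§3.4). All proofs are in Appendix A.

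### 3.1 Theory: Constructing the Targets

**The rank-one target.** Let $D=n^2$ and $\Psi^*(W)=\|W\|_{op}$. The OT map sends a Gaussian matrix to the outer product of its top singular vectors. Thus $p_1$ is the law of $uv^\top$, where $u,v$ are independent and uniform on the unit sphere of $\mathbb R^n$. Here $\operatorname{Var}(p_1)=1$.

**The masked target.** Let $k$ and $G$ be as in §2.4. Put $D=k+n^2$ and $\mu=n^{-0.04}$. For $(a,W)\in\mathbb R^k\times\mathbb R^{n\times n}$, define the convex function

$$
\Psi^*(a,W)=\max_{z\in\{\pm1\}^k}\Big[\mu\langle a,z\rangle+\|G(z)\odot W\|_{op}\Big],\qquad p_1:=\nabla\Psi^*\#p_0 . \tag{4}
$$

For a typical $W$, the operator norms in (4) agree to within $4n^{-0.1}$. The maximizer is therefore usually $z=\operatorname{sign}(a)$, and no search is needed.

**Proposition 1 (The OT solution is easy).** *The masked target has variance $1+o(1)$. It is within total variation distance $o(1)$ of the law of $(\mu z,\,G(z)\odot uv^\top)$, where $z,u,v$ are independent and uniform.*

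*For each of the two targets there is a ReLU network $\widehat T$, with polynomially many neurons and weights of polynomial bit length, such that*

$$
\|\widehat T-T^*\|^2_{L^2(p_0)}=o(1),\qquad \operatorname{dist}(\widehat u,u^*)=o(1).
$$

*Here $\widehat u_t(x):=\big(\widehat T(\tfrac{x}{1-t})-x\big)/(1-t)$ if $\tfrac t{1-t}\le n^3$, and $\widehat u_t:=0$ otherwise.*

### 3.2 Theory: No Efficient Convex Model Suffices

Our main result shows that requiring convexity loses all of this accuracy.

**Theorem 1 (The price of convexity).** *Assume that one-way functions exist, and let $p_1$ be the masked target.*

**(i)** *Let $T_n=\nabla\Psi_n$ for an efficient sequence of convex functions $\Psi_n$, or let $T_n$ be an efficient sequence of monotone maps. Then*

$$
\mathbb W_2^2(T_n\#p_0,p_1)\ge(1-o(1))\operatorname{Var}(p_1),\qquad \mathcal L^2\text{-UVP}(T_n)\ge100\%-o(1).
$$

**(ii)** *For every efficient sequence of potentials $\Psi_n$, convex or not, and all large $n$,*

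$$
\mathcal L_{OT}(\Psi_n)\ge n/300,\qquad\text{whereas}\qquad \mathcal L_{OT}(\Psi^*)\le3\sqrt n .
$$

*In particular, if $\Psi_n$ is convex, its excess OFM loss (3) is at least $n/200$ for **every** plan $\pi$.*

For comparison, the quadratic $\|x\|^2/(2n)$ has excess OFM loss at most $(2+o(1))n$. No efficient convex model improves on it by more than a constant factor. The unconstrained field $\widehat u$ has error $o(1)$ in the same metric.

Some hardness assumption is necessary for this target. If $\mathsf{NP}\subseteq\mathsf{P/poly}$, the potential (4) is itself efficient.

### 3.3 Theory: An Unconditional Bound for ICNNs

For ICNNs, neither the mask nor the assumption is needed.

**Theorem 2 (ICNNs cannot generate rank-one matrices).** *Let $n\ge2$ and let $p_1$ be the rank-one target. Every ICNN $\Psi$ with $m$ neurons of arity $q$ satisfies*

$$
\mathbb W_2^2(\nabla\Psi\#p_0,p_1)\ \ge\ 1-C\,q\,\log^3(qmn)\sqrt{\frac{\log n}{n}} .
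$$

*Hence, for fixed $q$, reaching $\mathcal L^2\text{-UVP}\le99\%$ requires $m\ge\exp(n^{1/6-o(1)})$.*

Theorem 2 follows from a general obstruction.

**Theorem 3 (Thin and spread targets).** *Let $Y$ be a discrete random vector in $\mathbb R^D$ with $\mathbb EY=0$, $\|Y\|\le1$ and entropy at most $H$, where $1\le H\le D$. Suppose that $\mathbb P(|\langle e,Y\rangle|>\beta)\le\delta$ for every unit vector $e$. Let $\Psi$ be an ICNN with $m\ge3$ neurons of arity $q$ and $\nabla\Psi\in L^2(p_0)$. Then, for every coupling of $Y$ with $X\sim p_0$,*

$$
\mathbb E\langle\nabla\Psi(X),Y\rangle\le\sqrt{q+1}\,\Big(10\,\beta\sqrt{\log m}\,(HD)^{1/4}+2\sqrt{m\delta}\Big)\,\|\nabla\Psi\|_{L^2(p_0)} .
$$

Suppose that the data are evenly spread, so that $\beta\approx D^{-1/2}$ at a level $\delta\ll1/m$. The bound is then of order $(H/D)^{1/4}$, up to logarithms. For data on a manifold, $H$ is roughly the intrinsic dimension. Small ICNNs thus fail on low-dimensional manifolds that curve evenly through a much larger space.

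### 3.4 Relation to Prior Works

**Lower bounds for ICNNs.** Hertrich and Loho [13] bound the size of maxout ICNNs from below by extension complexity. They obtain exponential bounds for exact computation and for pointwise multiplicative approximation. Fawzi [14] shows that a polytope which contains the $n\times n$ density matrices and has at most twice their Gaussian width has extension complexity at least $\exp(cn^{1/3})$.

These are the closest results to Theorem 2. Both concern piecewise linear objects that satisfy a constraint at every point. Theorem 2 allows arbitrary activations and rules out even weak approximation of the generated distribution. Our Lemma 3 adapts the slack factorization of Yannakakis [15] and its conic form [16]. Estimate (10) is a version of the level-1 inequality [21].

**Planting and pseudorandomness.** Bandeira, Kunisky and Wein [17] use computationally quiet planting as evidence that certifying bounds for random optimization problems is hard. Chen, Li, Li and Meka [18] use pseudorandom generators to fool efficient GAN discriminators. Our proof of Theorem 1 draws on both ideas. The new ingredients are a target whose true OT map remains easy, obtained from superconcentration [12, 20], and a reduction that works at every error below $100\%$.

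**Optimal Flow Matching.** The guarantee of [1] concerns minimization over all convex functions and remains valid. Theorem 1 shows that an easy OT solution does not ensure that any efficient member of this class is useful.

## 4 Discussion

**Potential impact.** Theorem 2 gives a simple benchmark with a known OT map on which ICNN solvers provably fail as the dimension grows. Adding a spectral layer repairs this example. Theorem 1 shows that no collection of efficient convex layers repairs all examples. A method that is to represent every easy OT map must give up global monotonicity, and it cannot rely on making the exact dual loss small.

**Limitations** are discussed in Appendix B.

## A Proofs and auxiliary statements

We use three known facts.

- **Poincaré inequality.** If $f$ is locally Lipschitz and $\nabla f\in L^2(p_0)$, then $f\in L^2(p_0)$ and $\operatorname{Var}_{p_0}f\le\mathbb E_{p_0}\|\nabla f\|^2$.
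- **Talagrand's inequality** [19]. For every distribution $p$, we have $\mathbb W_2^2(p,p_0)\le2\operatorname{KL}(p\,\|\,p_0)$.
- **Small deviations** [12, real square Laguerre case]. For a standard Gaussian $n\times n$ matrix $W$ and $0<\varepsilon\le1$,

$$
\mathbb P\Big(\big|\|W\|_{op}^2/(4n)-1\big|\ge\varepsilon\Big)\le C\exp(-c\,n\,\varepsilon^{3/2}). \tag{5}
$$

Our potentials are not smooth, so we note that (2) holds for every finite convex $\Psi$. Put $s=t/(1-t)$, and let $z_s$ attain

$$
e(s):=\min_z\big[\Psi(z)-\langle z,x_1\rangle+\|z-x_0\|^2/(2s)\big].
$$

This is the inversion problem that defines $u^\Psi$ in [1], and the integrand of (2) equals $\|z_s-x_0\|^2/t^2$. We have $e'(s)=-\|z_s-x_0\|^2/(2s^2)$ and $dt/t^2=ds/s^2$. The integral is therefore $2(e(0+)-e(\infty))=2F_\Psi(x_0,x_1)$.

**Proof of Proposition 1** (The OT solution is easy)

The rank-one target is the case $k=0$ of (4), with $G$ the all-ones matrix. For it, Step 1 is vacuous.

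Let $X=(a,W)\sim p_0$ and $Y=T^*(X)$. Write $f=\|\cdot\|_{op}$. Convex functions are differentiable almost everywhere. Hence the maximizer $z^*$ in (4) is almost surely unique, and

$$
Y=(\mu z^*,\,G(z^*)\odot B^*),\qquad B^*=\nabla f(V^*),\qquad V^*=G(z^*)\odot W .
$$

*Step 1: finding the seed.* For each fixed $z$, the matrix $G(z)\odot W$ is standard Gaussian. Apply (5) with $\varepsilon=n^{-0.6}$ and take a union bound over the $2^k$ seeds. Outside an event of probability $C\exp(-cn^{0.1})$,

$$
|f(G(z)\odot W)-2\sqrt n|\le2n^{-0.1}\qquad\text{for all }z .
$$

Flipping $z_i^*$ cannot increase the objective in (4), so then $z_i^*a_i\ge-2n^{-0.1}/\mu=-2n^{-0.06}$ for all $i$. Also, $\mathbb P(\min_i|a_i|\le2n^{-0.06})\le2n^{-0.05}$.

For $s\ge0$, let $\mathcal A_s$ be the event that $z_i^*(a_i+s\mu z_i^*)\ge1/n$ for all $i$. We have shown that, for large $n$,

$$
\mathbb P(\mathcal A_s^c)\le Cn^{-0.05}\quad(s\ge0),\qquad \mathbb P(\mathcal A_s^c)\le C\exp(-cn^{0.1})\quad(s\ge1). \tag{6}
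$$

*Step 2: the target law.* On $\mathcal A_0$ we have $z^*=\operatorname{sign}(a)$. The matrix $G(\operatorname{sign}a)\odot W$ is standard Gaussian and independent of $a$. By rotation invariance, the gradient of $f$ at this matrix has the law of $uv^\top$. This proves the total variation claim.

The matrix block of $Y$ has norm $1$. Its mean is zero because $\Psi^*$ is even in $W$. Hence $1\le\operatorname{Var}(p_1)\le1+\mu^2k=1+o(1)$.

*Step 3: an algorithm.* Let $h=2^{-n}$, and let $E_{ij}$ be the matrix units. On input $(a',W')$, the algorithm $\mathsf T$ computes

$$
z=\operatorname{sign}(a'),\qquad V=G(z)\odot W',\qquad Q_{ij}(V)=\frac{f(V+hE_{ij})-f(V)}h .
$$

It returns $(\mu z,G(z)\odot Q)$ if $\|Q\|\le3$, and $0$ otherwise.

Run it on $X+sY$. On $\mathcal A_s$, it finds $z=z^*$ and $V=V^*+sB^*$. We have $f(V)=f(V^*)+s$, and $B^*$ is a subgradient of $f$ at $V$. Together with the triangle inequality, this gives

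$$
B^*_{ij}\le Q_{ij}(V)\le Q_{ij}(V^*).
$$

For a standard Gaussian matrix $V'$, convexity and $|\partial_{ij}f|\le1$ imply

$$
\mathbb E\,|Q_{ij}(V')-\partial_{ij}f(V')|\le\mathbb E\,\partial_{ij}f(V'+hE_{ij})-\mathbb E\,\partial_{ij}f(V')\le h .
$$

Summing over all entries and all seeds gives $\mathbb E\|Q(V^*)-B^*\|_1\le n^22^kh$. Since $\mathsf T$ and $Y$ are bounded,

$$
\mathbb E\|\mathsf T(X+sY)-Y\|^2\le C\,\mathbb P(\mathcal A_s^c)+2^{-cn}. \tag{7}
$$

*Step 4: a network.* For $s\le n^3$, all input coordinates lie in $[-n^4,n^4]$ except with exponentially small probability. Estimate (7) is preserved if we read them, and compute $f$, to precision $2^{-3n}$. The operator norm of a rational matrix can be found to this precision in polynomial time, by bisection and positive semidefiniteness tests. Thus $\mathsf T$ has a polynomial-size Boolean circuit, which a ReLU network simulates gate by gate.

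Using ramps of width $2^{-5n}$ in place of step functions, a polynomial-size ReLU network also extracts the input digits. It does so exactly unless some coordinate is within $2^{-5n}$ of the grid. For a randomly shifted grid, this exception has probability $O(D2^{-2n})$ at every input. Fix a shift for which it is exponentially unlikely both for $X$ and for $X+sY$ with $s$ uniform on $[0,n^3]$. Finally, clip the output coordinates to $[-3,3]$. This defines $\widehat T$.

The bound on $\|\widehat T-T^*\|$ follows from (6) and (7) at $s=0$. For the field, substitute $s=t/(1-t)$. Then $x_t/(1-t)=X+sY$ and $Y-X=(Y-x_t)/(1-t)$, so

$$
\operatorname{dist}(\widehat u,u^*)=\int_0^{n^3}\mathbb E\|\widehat T(X+sY)-Y\|^2ds+\frac{\mathbb E\|Y-X\|^2}{1+n^3}=O(n^{-0.05}).\qquad\blacksquare
$$

The next two lemmas are used for both lower bounds.

**Lemma 1 (Decoupling).** *Let $X\sim p_0$ be coupled with a discrete variable $J$ of entropy at most $H$. On an extension of the probability space, there is $X'\sim p_0$, independent of $J$, with $\mathbb E\|X-X'\|^2\le2H$.*

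*Proof.* Given $J=j$, the density of $X$ with respect to $p_0$ is at most $1/\mathbb P(J=j)$. By Talagrand's inequality, this conditional law can be coupled with $p_0$ at cost at most $2\log(1/\mathbb P(J=j))$. Use these couplings and average over $j$. $\blacksquare$

**Lemma 2 (Rounding rank-one matrices).** *The matrix $B=uv^\top$ can be coupled with a discrete matrix $\widehat B$ of mean zero and entropy at most $Cn\log n$, so that $\|\widehat B\|=1$ and $\|\widehat B-B\|\le1/n$. Moreover, for every matrix $A$ with $\|A\|=1$ and every integer $p\ge1$,*

$$
\mathbb P\big(|\langle A,\widehat B\rangle|>4p/n\big)\le e^{-2p},\qquad \mathbb E\|\widehat B\|_3^3\le C/n .
$$

*Proof.* The sphere has a $\frac1{2n}$-net of size at most $(1+4n)^n$. Let $R(B)$ be a nearest outer product of two net points. Put $\widehat B=\epsilon R(\epsilon B)$, where $\epsilon$ is an independent uniform sign. Since $\epsilon B$ is independent of $\epsilon$, the law of $\widehat B$ is symmetric. The first assertions follow.

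Let $\xi,\xi'$ be independent standard Gaussian vectors in $\mathbb R^n$. By polar decomposition and Jensen's inequality,

$$
\mathbb E(u^\top Av)^{2p}=\frac{\mathbb E(\xi^\top A\xi')^{2p}}{(\mathbb E\|\xi\|^{2p})^2}\le\frac{(2p-1)!!\;\mathbb E\|A\xi'\|^{2p}}{n^{2p}}\le\frac{((2p-1)!!)^2}{n^{2p}}\le\Big(\frac pn\Big)^{2p}.
$$

Markov's inequality gives the tail bound, since $ep+1\le4p$. Taking $p=2$ and $A=E_{ij}$ gives $\mathbb E\|B\|_3^3\le8/n$. Finally, $\|\widehat B\|_3\le\|B\|_3+1/n$. $\blacksquare$

**Proof of Theorem 1(i)** (The price of convexity: generation)

Let $p'$ be the law of $Y=(0,G(z)\odot\widehat B)$, where $z$ is uniform and independent of $\widehat B$. Proposition 1, Lemma 2 and $\mu^2k\to0$ give $\mathbb W_2(p_1,p')=o(1)$.

If the claim fails, there is $\varepsilon\in(0,1)$ such that $\mathbb W_2(T\#p_0,p')\le1-\varepsilon$ for infinitely many $n$, where $T=T_n$. We work along these $n$ and build a distinguisher for $G$.

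*Step 1: decoupling.* We have $\|T\|_{L^2(p_0)}\le2$. Couple $X\sim p_0$ with $(z,\widehat B)$ so that $\mathbb E\|T(X)-Y\|\le1-\varepsilon$. By Markov's inequality, $\|T(X)-Y\|\le1-\varepsilon/2$ with probability at least $\varepsilon/2$. As $\|Y\|=1$, it follows that

$$
\mathbb P\big(\langle T(X),Y\rangle\ge\varepsilon/2\big)\ge\varepsilon/2. \tag{8}
$$

Lemma 1 provides $X'\sim p_0$, independent of $(z,\widehat B)$, with $\mathbb E\|X-X'\|^2\le Cn\log n$.

*Step 2: planting.* Put $\lambda=n^{2/3}$, and let $\varphi$ be the standard normal density. For a sign matrix $g$, let $Y_g=(0,g\odot\widehat B)$. Define $\widetilde X_g$ by making one independent Metropolis step in each matrix coordinate of $X'$. Explicitly, with $t=\lambda\widehat B_{ij}$, replace the coordinate $x$ by $x+tg_{ij}$ with probability $\min\{1,\varphi(x+tg_{ij})/\varphi(x)\}$.

Given $g$ and $\widehat B$, this step is rejected with probability $\operatorname{TV}(\mathcal N(0,1),\mathcal N(t,1))\le|t|/2$. The new coordinate has density $\varphi+g_{ij}r_t$, where

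$$
r_t(x)=\min\{\varphi(x),\varphi(x-t)\}-\min\{\varphi(x),\varphi(x+t)\},\qquad |r_t|\le\varphi,\qquad\int|r_t|\le|t| .
$$

*If $g$ is uniform*, then $\widetilde X_g\sim p_0$ exactly. Given $(\widetilde X_g,\widehat B)$, the signs $g_{ij}$ are independent with means $r_t/\varphi$, and $\int r_t^2/\varphi\le|t|$. Let $e$ be any unit vector determined by $\widetilde X_g$. Separating the conditional mean and variance of $Y_g$, we obtain

$$
\mathbb E\langle e,Y_g\rangle^2\le\lambda\,\mathbb E\|\widehat B\|_3^3+\mathbb E\|\widehat B\|_\infty^2\le Cn^{-1/3}. \tag{9}
$$

*If $g=G(z)$*, then $Y_g=Y$. The rejected moves have total expected squared length at most $\lambda^3\mathbb E\|\widehat B\|_3^3\le Cn$. Therefore

$$
\widetilde X_g-X=\lambda(Y+w),\qquad\mathbb E\|w\|^2\le Cn^{-1/3}\log n .
$$

*Step 3: the test for a convex potential.* Let $T=\nabla\Psi$ and $b=\mathbb E_{p_0}\Psi$. Accept $g$ if

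$$
\Psi(\widetilde X_g)>b+\lambda\varepsilon/4 .
$$

The Poincaré inequality gives $\operatorname{Var}_{p_0}\Psi\le4$, so a uniform $g$ is accepted with probability $o(1)$. For $g=G(z)$, convexity gives

$$
\frac{\Psi(\widetilde X_g)-b}{\lambda}\ge\langle T(X),Y\rangle-\|T(X)\|\,\|w\|+\frac{\Psi(X)-b}\lambda .
$$

The last two terms tend to zero in probability. By (8), the acceptance probability is at least $\varepsilon/2-o(1)$.

*Step 4: the test for a monotone map.* Accept $g$ if

$$
\|T(\widetilde X_g)\|>n^{1/12}\qquad\text{or}\qquad\langle T(\widetilde X_g),Y_g\rangle>\varepsilon/4 .
$$

For uniform $g$, the first event has probability $o(1)$. By (9), the probability that only the second occurs is at most $Cn^{1/6-1/3}/\varepsilon^2=o(1)$. For $g=G(z)$, monotonicity gives

$$
\langle T(\widetilde X_g),Y\rangle\ge\langle T(X),Y\rangle-\big(\|T(\widetilde X_g)\|+\|T(X)\|\big)\|w\| .
$$

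Since $n^{1/12}\|w\|\to0$ in probability, the acceptance probability is again at least $\varepsilon/2-o(1)$.

*Step 5: the circuit.* The above estimates are unaffected by $o(1)$ errors in the compared quantities. They are also unaffected by the event $\widetilde X_g\notin[-D,D]^D$, which has probability $o(1)$.

Each test uses only $g$ and the auxiliary randomness $\widehat B$, $X'$ and the Metropolis coins. This randomness is independent of $g$ and has the same law in both cases. By averaging, we can fix it while keeping advantage $\varepsilon/2-o(1)$.

Each coordinate of $\widetilde X_g$ and $Y_g$ then takes at most two values, selected by one bit of $g$. We hard-wire their digits and the thresholds, and attach the circuit for $\Psi$ or $T$. The resulting polynomial-size circuit contradicts the pseudorandomness of $G$. The UVP claim follows from (1). $\blacksquare$

**Proof of Theorem 1(ii)** (The price of convexity: the loss)

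The function $\Psi^*$ is positively homogeneous, so $\overline{\Psi^*}=0$ almost surely under $p_1$. The bound $\mathbb E\|W\|_{op}\le2\sqrt n$ and Gaussian concentration give, for large $n$,

$$
\mathcal L_{OT}(\Psi^*)=\mathbb E_{p_0}\Psi^*\le\mu k+2\sqrt n+\sqrt{2k}\le3\sqrt n .
$$

Suppose that $L:=\mathcal L_{OT}(\Psi_n)<n/300$ for infinitely many $n$. Write $\Psi=\Psi_n$ and $K=100(L+2)$. For independent $X\sim p_0$ and $Y\sim p_1$,

$$
\mathbb E\big(\Psi(X)+\overline\Psi(Y)\big)_+\le\mathbb EF_\Psi(X,Y)+\mathbb E|\langle X,Y\rangle|\le L+2 .
$$

Hence $\mathbb P(\Psi(X)+\overline\Psi(Y)>K)\le0.01$. Choose a quantile $b$ with $\mathbb P(\Psi(X)\le b)\ge0.9$ and $\mathbb P(\Psi(X)\ge b)\ge0.1$. Independence then gives $\mathbb P(\overline\Psi(Y)\le K-b)\ge0.9$.

Draw $(a,W)\sim p_0$ and $u,v$ independently. For a sign matrix $g$, put

$$
\widetilde X_g=\Big(a,\ \big(|W_{ij}|\,g_{ij}\operatorname{sign}(u_iv_j)\big)_{ij}\Big).
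$$

If $g$ is uniform, then $\widetilde X_g\sim p_0$, so $\Psi(\widetilde X_g)\le b$ with probability at least $0.9$.

If $g=G(z)$, put $Y'=(\mu z,G(z)\odot uv^\top)$. By Proposition 1, $\overline\Psi(Y')\le K-b$ with probability at least $0.9-o(1)$. Given $(z,u,v)$, the variable $\langle\widetilde X_g,Y'\rangle$ has mean $\sqrt{2/\pi}\,\|u\|_1\|v\|_1$ and variance at most $2$. Thus $\langle\widetilde X_g,Y'\rangle/n\to(2/\pi)^{3/2}>1/2$ in probability. With probability at least $0.9-o(1)$, we therefore have

$$
\Psi(\widetilde X_g)\ge\langle\widetilde X_g,Y'\rangle-\overline\Psi(Y')\ge b+n/2-K\ge b+n/7 .
$$

As in Step 5, comparing $\Psi(\widetilde X_g)$ with $b+1$ gives a polynomial-size distinguisher for $G$, which is a contradiction. The claim about OFM follows from (3). $\blacksquare$

For the unconditional results, we split the gap in (2) among the neurons.

**Lemma 3 (Splitting the Fenchel–Young gap).** *Let $\Psi$ be an ICNN. Let $V_j$ be the space of functions spanned by $1$, $h_j$ and the $q$ coordinates of $s_j$. Whenever $\overline\Psi(y)<\infty$, there are non-negative functions $f_j\in V_j$ such that*

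$$
F_\Psi(\cdot,y)=\sum_{j=1}^mf_j .
$$

*Proof.* For $(x,\eta)\in\mathbb R^D\times\mathbb R^m$, put $S_j(x,\eta)=A_jx+b_j+\sum_{i<j}w_{ji}\eta_i$. Consider the convex program

$$
\inf_{x,\eta}\big\{\eta_m-\langle x,y\rangle:\ \sigma_j(S_j(x,\eta))\le\eta_j\ \text{ for all }j\big\}.
$$

By induction, every feasible point satisfies $\eta_j\ge h_j(x)$, and equality is feasible. The value is therefore $-\overline\Psi(y)$. Choosing the $\eta_j$ successively large gives a strictly feasible point. Lagrange duality thus provides multipliers $\lambda_j\ge0$ such that $\Sigma\circ S+\Lambda\ge0$ everywhere, where $S=(S_1,\dots,S_m)$ and

$$
\Sigma(s_1,\dots,s_m):=\sum_j\lambda_j\sigma_j(s_j),\qquad\Lambda(x,\eta):=\eta_m-\langle x,y\rangle+\overline\Psi(y)-\sum_j\lambda_j\eta_j .
$$

The affine subspace $\{(S(x,\eta),-\Lambda(x,\eta))\}$ misses the strict epigraph of $\Sigma$, which is open and convex. By the Hahn–Banach theorem, the subspace lies in a hyperplane that also misses this set. Since $\Sigma$ is finite everywhere, the hyperplane is the graph of an affine function $\ell\le\Sigma$. Hence $\ell\circ S=-\Lambda$. Substituting $\eta_j=h_j(x)$ gives

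$$
F_\Psi(x,y)=(\Sigma-\ell)(s_1(x),\dots,s_m(x)).
$$

The non-negative function $\Sigma-\ell$ is a sum of functions of the separate variables $s_j$, each of the form $\lambda_j\sigma_j$ plus an affine function. Their infima have a non-negative sum. After redistributing constants, every summand is non-negative. $\blacksquare$

**Proof of Theorem 3** (Thin and spread targets)

Write $M=\|\nabla\Psi\|_{L^2(p_0)}$ and $y=\nabla\Psi(X)$. By the Poincaré inequality, $\Psi\in L^2(p_0)$. The functions in Lemma 3 satisfy $0\le f_j\le F_\Psi(\cdot,y)$, so we may replace $V_j$ by $V_j\cap L^2(p_0)$.

*Step 1: a nearby point with a small gap.* Take $X'$ from Lemma 1 with $J=Y$. Let $\xi\sim p_0$ be independent of $(X,Y,X')$. Define

$$
\rho=(H/D)^{1/4},\qquad Z=\sqrt{1-\rho^2}\,X'+\rho\,\xi,\qquad F=F_\Psi(Z,y)=\Psi(Z)-\Psi(X)-\langle y,Z-X\rangle .
$$

Both $Z$ and $X$ have law $p_0$, so

$$
\mathbb EF=\mathbb E\big\langle y,X-\sqrt{1-\rho^2}X'\big\rangle\le M\big(\sqrt{2H}+\rho^2\sqrt D\big)=(1+\sqrt2)M\sqrt H .
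$$

*Step 2: a few directions per neuron.* Let $\mathbb E_\xi$ denote expectation over $\xi$ alone. Put $\bar y=\mathbb E_\xi\nabla\Psi(Z)$ and $v_j=\mathbb E_\xi[\xi f_j(Z)]$, where the $f_j$ are given by Lemma 3 for $y$. Gaussian integration by parts gives

$$
\sum_jv_j=\mathbb E_\xi[\xi F]=\rho(\bar y-y).
$$

The vector $v_j$ belongs to the subspace $U_j:=\{\mathbb E_\xi[\xi f(Z)]:f\in V_j\}$. Constants are mapped to zero, so $\dim U_j\le q+1$. Both $U_j$ and $\bar y$ depend only on $X'$, and are therefore **independent of $Y$**.

*Step 3: the total length of the $v_j$.* Let $\tau=2\sqrt{\log m}$. For a unit vector $e$, we have $\mathbb E(\langle\xi,e\rangle-\tau)_+^2\le\exp(-\tau^2/2)=m^{-2}$. Choose $e$ in the direction of $v_j$. Using $0\le f_j(Z)\le F$, we get

$$
\|v_j\|\le\tau\,\mathbb E_\xi f_j(Z)+\mathbb E_\xi\big[(\langle\xi,e\rangle-\tau)_+F\big]\le\tau\,\mathbb E_\xi f_j(Z)+\frac{(\mathbb E_\xi F^2)^{1/2}}m . \tag{10}
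$$

Sum over $j$ and apply the Poincaré inequality in $\xi$:

$$
\sum_j\|v_j\|\le\Gamma:=(\tau+1)\,\mathbb E_\xi F+\rho\big(\mathbb E_\xi\|\nabla\Psi(Z)-y\|^2\big)^{1/2}.
$$

By Step 1 and $\sqrt H/\rho=(HD)^{1/4}$,

$$
\frac{\mathbb E\Gamma}\rho\le(\tau+1)(1+\sqrt2)M(HD)^{1/4}+2M\le10M\sqrt{\log m}\,(HD)^{1/4}.
$$

*Step 4: pairing with the target.* Choose orthonormal bases of the $U_j$ measurably in $X'$, by the Gram–Schmidt procedure. Let $\mathcal B$ be the event that $|\langle e,Y\rangle|>\beta$ for some basis vector $e$. Independence gives $\mathbb P(\mathcal B)\le(q+1)m\delta$. Outside $\mathcal B$,

$$
|\langle y-\bar y,Y\rangle|\le\frac1\rho\sum_j|\langle v_j,Y\rangle|\le\sqrt{q+1}\,\beta\,\frac\Gamma\rho .
$$

The contribution of $\mathcal B$ to $\mathbb E\langle y-\bar y,Y\rangle$ is at most $2M\sqrt{\mathbb P(\mathcal B)}$, by the Cauchy–Schwarz inequality. Finally, $\mathbb E\langle\bar y,Y\rangle=0$, because $\bar y$ is independent of $Y$ and $\mathbb EY=0$. Adding the two contributions proves the theorem. $\blacksquare$

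**Proof of Theorem 2** (ICNNs cannot generate rank-one matrices)

We may assume that $M=\|\nabla\Psi\|_{L^2(p_0)}$ is finite. By enlarging $C$, we may also assume that $m\ge3$ and that $n$ is large.

Take any coupling of $X\sim p_0$ and $B\sim p_1$, and extend it by the matrix $\widehat B$ of Lemma 2. Apply Theorem 3 to $Y=\widehat B$ with

$$
D=n^2,\qquad H=Cn\log n,\qquad p=\lceil\log((q+1)mn)\rceil,\qquad\beta=4p/n,\qquad\delta=e^{-2p}.
$$

Since $(q+1)m\delta\le n^{-2}$ and $\|B-\widehat B\|\le1/n$, we obtain

$$
\mathbb E\langle\nabla\Psi(X),B\rangle\le\kappa M,\qquad\kappa:=C\sqrt q\,\log^{3/2}(qmn)\Big(\frac{\log n}n\Big)^{1/4}.
$$

Hence $\mathbb E\|\nabla\Psi(X)-B\|^2\ge M^2-2\kappa M+1\ge1-\kappa^2$. Minimizing over couplings completes the proof. $\blacksquare$

## B Limitations

**(a) Hardness assumption.** Theorem 1 is conditional on one-way functions. Theorems 2 and 3 are unconditional but cover only the ICNNs of §2.3. We do not know whether the exponent $1/6$ is optimal.

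**(b) Conditioning.** Our targets are singular. Adding $\|x\|^2/(2D)$ to $\Psi^*$ makes them absolutely continuous, as assumed in [1], and changes $T^*$ by only $D^{-1/2}$ in $L^2(p_0)$. The separations in UVP and in $\mathbb W_2$ therefore persist. Our arguments do not cover potentials whose Hessian has a condition number bounded independently of $D$.

**(c) Scope.** The results concern representation in the given coordinates. We do not claim that gradient descent finds the network of Proposition 1, or that a particular real dataset satisfies the hypotheses of Theorem 3.
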